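# Variational Quantum Circuits with Everywhere-Sparse Gradients: Wide Global Minima, a Junta Theorem, and the Shot Cost of a Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse-gradient methods for variational quantum circuits (VQCs) aim at a cost set by the number $k$ of important parameters instead of the total number $d$. We study what sparsity delivers when it holds at every parameter value, on an unknown support that may change from point to point.

If $k$ coordinates always carry a fraction $\rho>0$ of the gradient energy, then random search finds an $\varepsilon$-approximate *global* minimum with $(k/\rho\varepsilon)^{O(k/\rho)}$ shots, independently of $d$. Under the same condition, black-box estimation of a *single gradient* can require $\Omega((1-\rho)d)$ shots.

Gradients become cheap if the remaining coordinates instead have $\ell_1$ norm at most $\eta$. For circuits that use each parameter in one Pauli rotation, the optimal black-box cost of coordinate-wise accuracy $\varepsilon$ is then $\min\{d,k+\eta^2/\varepsilon^2\}/\varepsilon^2$ shots, up to a factor $\varepsilon^{-o(1)}\log^2(2d)$. This condition also places the whole landscape uniformly within $12\pi\eta+\varepsilon$ of a function of $(k/\varepsilon)^{O(k)}$ fixed parameters. The structural results hold for all periodic $C^1$ losses with partial derivatives bounded by one.

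## 1 Introduction

The parameter-shift rule (PSR) spends a number of circuit evaluations linear in $d$ on each gradient (Schuld et al., 2019). For unknown inputs and no quantum memory, no general method matches backpropagation (Abbas et al., 2023). Simultaneous perturbation (SPSA; Spall, 1992) uses few evaluations, but the dimension returns through its error (Coyle et al., 2026).

SGIQ (Anonymous, 2027) proposes to escape this trade-off when the gradient energy concentrates on $k\ll d$ coordinates. It ranks the coordinates by SPSA and applies PSR to the leading ones. Its bias, variance and convergence bounds, however, still contain the factor $d-k$.

This leaves the underlying question open: *does gradient sparsity remove the dimension from the number of shots?* The answer depends on the task and on the norm in which the small coordinates are measured. Table 1 summarizes it.

**Table 1:** Worst-case consequences of sparsity at every parameter value. Costs are black-box shots, and $\kappa=\lfloor k/\rho\rfloor$.

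| | Top $k$ carry energy fraction $\rho$ | $\ell_1$ tail beyond top $k$ is at most $\eta$ |
|---|---|---|
| Global minimum | $(\kappa/\varepsilon)^{O(\kappa)}$ for error $\varepsilon$ | $(k/\varepsilon)^{O(k)}$ for error $4\pi\eta+\varepsilon$; $e^{\Omega(d)}$ for error $\eta/4$ (if $0<\eta\le1$) |
| One gradient | $\Omega((1-\rho)d)$ at constant accuracy, already for $k=3$ | $\min\{d,k+\eta^2/\varepsilon^2\}/\varepsilon^2$, up to $\varepsilon^{-o(1)}\log^2(2d)$ |
| Uniform approximation by few parameters | Impossible in general | $(k/\varepsilon)^{O(k)}$ parameters for error $12\pi\eta+\varepsilon$ |

Classical zeroth-order methods use related assumptions. Wang et al. (2018) and Cai et al. (2022) estimate sparse gradients from noisy values under an additional sparsity bound on the Hessian. Qiu & Tong (2024) assume energy sparsity at every point and find stationary points with $O(k\log\log(d/k))$ exact evaluations per step. We assume no Hessian sparsity, we count shots, and our optimization guarantees are global.

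Our structural results are closest to junta theorems, which approximate a function by one of few variables. Simon (1983) showed that a Boolean function of sensitivity $s$ depends on $2^{O(s)}$ variables. Friedgut (1998) and, on continuous domains, Austin (2016) obtain approximation on average. That is insufficient for optimization, because a minimum can hide in a narrow gorge of negligible volume (Cerezo et al., 2021). Uniform approximation fails for real-valued functions of bounded sensitivity (Ivanisvili et al., 2024). Hájek (1998) proved a qualitative result of this type for functions on $c_0$ with uniformly continuous derivative. Our bounds are explicit and use no modulus of continuity.

We make three contributions. First, we prove that sparse gradients exclude narrow gorges, with a volume bound that is attained exactly in the energy-sparse case. Second, we prove a junta theorem in the uniform norm, which is an approximate converse to the circuit conditions given for SGIQ. Third, we determine the shot cost of a gradient with a bounded $\ell_1$ tail, up to the factor in Table 1, using a nonadaptive variant of SPSA.

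## 2 Preliminaries

Parameters lie on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. A *loss* is a $C^1$ function $L:\mathbb T^d\to\mathbb R$ with $|\partial_jL|\le1$ for all $j$. After rescaling, this covers smooth nonlinear readouts, mean squared error and shared parameters. Write $L_\star=\min L$. Throughout, $1\le k\le d$ and $0<\varepsilon\le1/6$.

A *circuit landscape* is a function $f(\theta)=\mathrm{Tr}[O\,U(\theta)\rho_0U^\dagger(\theta)]$, where $\|O\|\le1$ and each $\theta_j$ enters one Pauli rotation $e^{-i\theta_jP_j/2}$. It has *degree one*, meaning that it lies in the span of the modes $e^{i\langle\omega,\theta\rangle}$ with $\omega\in\{-1,0,1\}^d$. Every degree-one function $\psi$ obeys the shift rules

$$\partial_j\psi(\theta)=\tfrac12\big[\psi(\theta+\tfrac\pi2e_j)-\psi(\theta-\tfrac\pi2e_j)\big],\qquad \partial_j^2\psi(\theta)=\tfrac12\big[\psi(\theta+\pi e_j)-\psi(\theta)\big].\tag{1}$$

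In particular, circuit landscapes are losses.

A *shot* at $\theta$ returns a fresh random value in $[-1,1]$ with mean $f(\theta)$. A *black-box* algorithm sees only shots, at points that it may choose adaptively. It knows the sparsity parameters and must succeed with probability at least $2/3$.

For $\Delta$ uniform on $\{-1,1\}^d$ and $0<c<\pi/2$, define $T_c\psi(\theta)=\mathbb E\,\psi(\theta+c\Delta)$. This operator multiplies the mode $\omega$ by $(\cos c)^{\|\omega\|_1}$. Damping of this kind is familiar from noisy circuits (Fontana et al., 2023).

## 3 Gradient sparsity and the loss landscape

### 3.1 Two notions of sparsity

The first notion is that of Qiu & Tong (2024) and Anonymous (2027).

**Definition 1 (Energy sparsity).** *For $\rho\in(0,1]$, a vector $g$ is $(k,\rho)$-sparse if $\|g_S\|_2^2\ge\rho\|g\|_2^2$ for some set $S$ of $k$ coordinates.*

**Definition 2 (Compressibility).** *A $C^1$ function $L$ is $(k,\eta)$-compressible if for every $\theta$ there is a set $S(\theta)$ of at most $k$ coordinates with $\sum_{j\notin S(\theta)}|\partial_jL(\theta)|\le\eta$.*

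The mechanisms identified for SGIQ give compressibility. A causal cone with $k$ parameters gives $\eta=0$. So does commutation of all but $k$ generators with the propagated observable at each $\theta$. A response envelope $|\partial_jf|\le a_j$ gives $\eta=\sum_{j\notin S}a_j$.

More generally, suppose that the $j$th largest gradient entry is always at most $Rj^{-\alpha}$ in magnitude, with $\alpha>1$. Then Definition 2 holds for every $k$ with $\eta=Rk^{1-\alpha}/(\alpha-1)$, even if the ordering changes with $\theta$.

### 3.2 Global minima are wide

**Theorem 1 (Volume under energy sparsity).** *Let $L$ be a loss whose gradient is $(k,\rho)$-sparse throughout some neighborhood of its set of global minimizers. Put $\kappa=\lfloor k/\rho\rfloor$, and let $x$ be uniform on $\mathbb T^d$. For every integer $N\ge1$, with probability at least $N^{-\kappa}$, the point $x$ can be turned into a global minimizer by changing at most $\kappa$ coordinates, each by at most $\pi/N$. In particular,*

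$$\Pr[L(x)\le L_\star+\varepsilon]\ \ge\ \lceil\pi\kappa/\varepsilon\rceil^{-\kappa}.\tag{2}$$

For $\kappa\le d$, the bound $N^{-\kappa}$ is attained exactly by $L=-\kappa^{-1}\sum_{j\le\kappa}\cos\theta_j$.

The proof minimizes $L$ plus a small $\ell_1$ penalty centered at $x$, in the spirit of Ekeland (1974). All coordinates that move must have the same, maximal, derivative magnitude, so few can move. Contracting each $x$ toward its minimizer then gives the volume bound (Appendix A.1).

**Theorem 2 (Volume under compressibility).** *Let $L$ be a $(k,\eta)$-compressible loss, and let $y\in\mathbb T^d$.*

*(i) For uniform $x$,*
$$\Pr\big[|L(x)-L(y)|\le4\pi\eta+\varepsilon\big]\ge(\varepsilon/4\pi k)^{2k}.$$

*(ii) For every $x$ there is a point $z$ that differs from $x$ in at most $2k$ coordinates and satisfies $|L(z)-L(y)|\le4\pi\eta$.*

The proof walks from $y$ to $x$, moving all coordinates together and pausing those that currently have large derivatives (Appendix A.2).

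These results also exclude barren plateaus. Suppose that the gradient is $(k,\rho)$-sparse everywhere and that $\max L-\min L\ge3\varepsilon$. Applying Eq. 2 to $L$ and $-L$ gives $\mathrm{Var}\,L(x)\ge\varepsilon^2\lceil\pi\kappa/\varepsilon\rceil^{-2\kappa}$, for any number of qubits and parameters.

### 3.3 From moving supports to a fixed support

Definition 2 allows a different support at each point. Nevertheless, one fixed set controls the entire landscape, and it can be read off from gradients at random parameters.

**Theorem 3 (Uniform junta theorem).** *Let $L$ be a $(k,\eta)$-compressible loss. With $\theta$ uniform, define*

$$I_j=\mathbb E|\partial_jL(\theta)|,\qquad\tau=(\varepsilon/32\pi k)^{4k+1},\qquad J=\{j:I_j>\tau\}.$$

*Then $|J|\le(k+\eta)/\tau$, and all $x,y\in\mathbb T^d$ that agree on $J$ satisfy*

$$|L(x)-L(y)|\le12\pi\eta+\varepsilon.$$

The parameters outside $J$ can therefore be frozen at arbitrary values. Up to this error, a compressible landscape behaves as if it had a causal cone of size independent of $d$. The step from volume to few variables follows the pattern of Simon's argument (Appendix A.3). The exponential dependence on $k$ is necessary.

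**Proposition 1 (Exponentially many relevant parameters).** *For all integers $r\ge2$ and $D\ge1$, there is an $(rD+1,2^{1-r})$-compressible circuit landscape $f$ such that every function at uniform distance less than $1$ from $f$ depends on at least $2^D$ parameters.*

## 4 Gradient estimation and training under finite shots

### 4.1 Gradient estimator

Reducing the SPSA radius $c$ lowers the bias but multiplies the shot variance by $c^{-2}$. We keep $c$ large and cancel the bias by combining several radii. Such extrapolation is classical (Fabian, 1967). What needs proof is that gradient compressibility alone controls the remainder. Set

$$r=\Big\lceil\sqrt{\log_2(4/\varepsilon)}\Big\rceil,\qquad m=\max\{2,\ln d\},\qquad c^{-2}=1024\,m\,8^r\,(k+\eta^2/\varepsilon^2).\tag{3}$$

> **Algorithm 1** Extrapolated SPSA
>
> **Require:** Point $\theta$, parameters $r,c$ from Eq. 3, failure probability $\delta$.
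>
> 1. For $i=1,\dots,r$, define $c_i\in[c,\pi/2)$ by $\cos c_i=(\cos c)^i$.
> 2. For each $i$, draw a uniform $\Delta^{(i)}\in\{-1,1\}^d$ and take one shot $Y_i$ at $\theta+c_i\Delta^{(i)}$.
> 3. Form $Z=\sum_{i=1}^r(-1)^{i+1}\binom ri\cot(c_i)\,Y_i\,\Delta^{(i)}$.
> 4. **Return** the average $\widehat g$ of $\lceil8\cdot4^rc^{-2}\varepsilon^{-2}\ln(2d/\delta)\rceil$ independent copies of $Z$.

### 4.2 Theoretical guarantees

Write $\Delta^{\setminus j}$ for $\Delta$ with its $j$th entry set to zero.

**Lemma 1 (Bias).** *If $\psi$ has degree one and is $(K,H)$-compressible, then*

$$|T_c\psi(\theta)-\psi(\theta)|\le Hc+2K\int_0^cu\;\mathbb E\max_j\big|\partial_j^2\psi(\theta+u\Delta^{\setminus j})\big|\,du.$$

*In particular, a $(k,\eta)$-compressible circuit landscape satisfies $\|T_cf-f\|_\infty\le\eta c+kc^2$.*

A Taylor expansion would give a sum of curvatures over all $d$ coordinates. Lemma 1 charges curvature to only $k$ of them and bounds the others by their first derivatives.

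Iterating the lemma is not immediate, since an average of compressible functions need not be compressible with comparable parameters. We instead iterate differences along fixed random directions and control their moments.

**Lemma 2 (Higher-order bias).** *With the parameters of Eq. 3, every $(k,\eta)$-compressible circuit landscape satisfies $\|(I-T_c)^rf\|_\infty\le\varepsilon/2$.*

**Theorem 4 (Shot cost of a gradient).** *Let $N_\star$ be the least number of shots with which a black-box algorithm achieves $\|\widehat g-\nabla f(\theta)\|_\infty\le\varepsilon$ for every $(k,\eta)$-compressible circuit landscape $f$ and every given $\theta$. Put $M=\min\{d,k+\eta^2/\varepsilon^2\}$. For an absolute constant $C$,*

$$\frac{M}{C\varepsilon^2}\ \le\ N_\star\ \le\ 2^{C\sqrt{\log(1/\varepsilon)}}\,\log^2(2d)\,\frac{M}{\varepsilon^2}.$$

*The cheaper of Algorithm 1 and PSR attains the upper bound. The lower bound holds even when the circuit and observable are known and only the input state is unknown.*

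When $\eta\le\varepsilon\sqrt k$, an unknown moving support thus costs almost the same as PSR on $k$ known coordinates.

### 4.3 Training cost

**Corollary 1 (Global minimization and pruning).** *Let $f$ be a circuit landscape.*

*(i) Under the hypothesis of Theorem 1, $(\kappa/\varepsilon)^{O(\kappa)}$ shots find a point $\theta$ with $f(\theta)\le f_\star+\varepsilon$.*

*(ii) If $f$ is $(k,\eta)$-compressible, $(k/\varepsilon)^{O(k)}$ shots find a point $\theta$ with $f(\theta)\le f_\star+4\pi\eta+\varepsilon$.*

*(iii) If also $\eta\le1$, then $(k/\varepsilon)^{O(k)}\log^3(2d)$ shots find a set of $(k/\varepsilon)^{O(k)}$ coordinates containing the set $J$ of Theorem 3.*

For power-law gradients with $\alpha>1$, part (ii) gives every fixed accuracy at a cost independent of $d$.

## 5 Limits of sparsity

Theorems 3 and 4 fail if compressibility is replaced by energy sparsity.

**Proposition 2 (Energy sparsity does not make gradients cheap).** *For every $\rho\in(0,1)$ and $d\ge3$, there is a family of circuit landscapes with $(3,\rho)$-sparse gradients at every point such that:*

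*(i) black-box estimation of the gradient at a specified point, to coordinate-wise accuracy $1/20$, needs at least $(1-\rho)(d-2)$ shots;*

*(ii) for some member, every function within uniform distance $1/30$ depends on at least $d-3-1/(1-\rho)$ parameters.*

Hence no black-box estimator, SGIQ included, achieves a shot cost sublinear in $d$ for this task from Definition 1 alone, at fixed $\rho<1$.

The exponential cost and the error floor in Corollary 1 are also unavoidable.

**Proposition 3 (Limits of global minimization).** *For black-box minimization of circuit landscapes:*

*(i) error $1/2$ needs $\Omega(2^s)$ shots as $s\to\infty$, even if $f$ depends on only $s$ parameters;*

*(ii) for $0<\eta\le1$, error $\eta/4$ needs $\Omega(e^{d/8})$ shots as $d\to\infty$, even if $\|\nabla f\|_1\le\eta$ everywhere.*

Part (i) applies to Corollary 1(i) with $s=\min\{\kappa,d\}$, and to Corollary 1(ii) with $s=k$.

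## 6 Conclusion

Gradient sparsity at every parameter value constrains the whole landscape. Energy sparsity makes global minimization dimension-free while leaving individual gradients expensive. A bounded $\ell_1$ tail makes gradients cheap and confines the landscape, up to $O(\eta)+\varepsilon$, to a fixed set of parameters.

These results do not cover sparsity observed only along one training trajectory. Indeed, Theorem 1 shows that whenever near-optimal points are rarer than Eq. 2 allows, $(k,\rho)$-sparsity must fail arbitrarily close to the global minimizers. We leave open whether the subpolynomial factor in Theorem 4 can be removed.

## A Structural proofs and examples

In A.1 and A.2, $n$ is a large integer and $h=2\pi/n$. Let $w_n$ be the largest change of any partial derivative of $L$ between two points at $\ell_\infty$ distance at most $h$. Uniform continuity gives $w_n\to0$.

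The uniform measure on a grid of spacing $h$ converges weakly to the uniform measure on $\mathbb T^d$. Therefore, the measure of a closed set is at least the limit superior of its grid measures.

### A.1 Proof of Theorem 1

Take $\xi>0$ small enough that the gradient is $(k,\rho)$-sparse on $\{L\le L_\star+\xi\}$. This is possible by compactness. Put $\lambda=\xi/(2\pi d)$.

Let $\Gamma=(h\mathbb Z/2\pi\mathbb Z)^d$, and let $D(x,z)$ be the sum of the coordinate-wise arc distances. Fix a total order on $\Gamma$. For $x\in\Gamma$, let $z(x)$ be the first minimizer over $\Gamma$ of

$$z\longmapsto L(z)+\lambda D(z,x).$$

Since $D\le\pi d$, we have $L(z(x))\le\min_\Gamma L+\xi/2\le L_\star+\xi$ for large $n$.

**Step 1: few coordinates move.** Let $z=z(x)$ and $g=\nabla L(z)$. A step $\pm he_j$ changes the penalty by at most $\lambda h$, so $L(z\pm he_j)-L(z)\ge-\lambda h$. Hence $|g_j|\le\lambda+w_n$ for every $j$.

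If $z_j\ne x_j$, a step toward $x_j$ lowers the penalty by exactly $\lambda h$. That step must raise $L$ by at least as much, so $|g_j|\ge\lambda-w_n$.

If $z$ and $x$ differ in $s$ coordinates and $w_n<\lambda$, sparsity now gives

$$\rho\,s\,(\lambda-w_n)^2\le\rho\|g\|_2^2\le k(\lambda+w_n)^2.$$

Since $s$ is an integer, $s\le\kappa$ for all sufficiently large $n$, uniformly in $x$.

**Step 2: contraction preserves the minimizer.** Write $x=z+hv$ with integers $-n/2<v_j\le n/2$. Define

$$v_j'=\operatorname{sign}(v_j)\,\lceil|v_j|/N\rceil,\qquad x'=z+hv'.$$

Then $D(z,x)=D(z,x')+D(x',x)$. For every $u\in\Gamma$,

$$L(u)+\lambda D(u,x')\ge L(u)+\lambda D(u,x)-\lambda D(x',x)\ge L(z)+\lambda D(z,x').$$

Thus $z$ is a minimizer for $x'$. Equality throughout requires $u$ to be a minimizer for $x$ as well. The tie-breaking rule therefore gives $z(x')=z$.

**Step 3: counting.** By Step 2, $x'$ determines $z$ and hence $v'$. The vector $v$ has the same support and signs as $v'$, and each nonzero entry has at most $N$ possible values. So the map $x\mapsto x'$ is at most $N^\kappa$-to-one. Its image contains at least a fraction $N^{-\kappa}$ of $\Gamma$.

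Let $A_\xi$ be the compact set of points $z+b$, where $L(z)\le L_\star+\xi$ and $b$ has at most $\kappa$ nonzero entries, each of magnitude at most $\pi/N+\xi$. For large $n$ the image lies in $A_\xi$, so $A_\xi$ has measure at least $N^{-\kappa}$.

By compactness, $A_\xi$ decreases to $A_0$ as $\xi\downarrow0$, which proves the first claim. On $A_0$ we have $L\le L_\star+\pi\kappa/N$, which gives Eq. 2. □

### A.2 Proof of Theorem 2

Let $X\in\{0,\dots,n-1\}^d$ and $x=y+hX$. Start with counters $v=0$, and call coordinate $j$ *unfinished* while $v_j<X_j$. Repeat the following step $2n$ times: increase $v_j$ by one for every unfinished $j\notin S(y+hv)$, simultaneously. Let $z=y+hv$ be the final point.

**The loss changes little.** Each step moves only coordinates outside the current set $S$. It therefore changes $L$ by at most $h(\eta+dw_n)$. Summing over the steps,

$$|L(z)-L(y)|\le4\pi(\eta+dw_n).\tag{4}$$

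**Few coordinates remain.** A coordinate that is unfinished at the end was increased fewer than $n$ times. It therefore belonged to $S$ in more than $n$ steps. There are at most $2nk$ such memberships in total, so at most $2k$ coordinates are unfinished.

For (ii), choose $X$ so that $y+hX$ tends to the prescribed point $x$. Pass to a subsequence on which $z$ converges and the unfinished set is constant. Eq. 4 gives the claim.

For (i), let $X$ be uniform. The procedure accesses $X$ only by testing whether a counter has reached its target. The vectors $X$ that produce a given history of test results form a product set: $X_j=v_j$ for finished coordinates and $X_j>v_j$ for unfinished ones.

Conditionally on the history, the unfinished $X_j$ are thus independent and uniform on $\{v_j+1,\dots,n-1\}$. Put $a=\varepsilon/(2k)$. With conditional probability at least $(\lfloor a/h\rfloor/n)^{2k}$, all of them satisfy $h(X_j-v_j)\le a$. On this event $|L(x)-L(z)|\le2ka=\varepsilon$.

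Combine this with Eq. 4 and let $n\to\infty$. For every $\xi>0$, the closed set $\{x:|L(x)-L(y)|\le4\pi\eta+\varepsilon+\xi\}$ has measure at least $(a/2\pi)^{2k}$. Letting $\xi\downarrow0$ proves (i). □

### A.3 Proof of Theorem 3

We have $\|\nabla L\|_1\le k+\eta$ everywhere. Hence $\sum_jI_j\le k+\eta$, which bounds $|J|$.

Suppose that $x$ and $y$ agree on $J$. Fixing those coordinates preserves compressibility, so Theorem 2(ii) applies to the restricted function. It yields a vector $v\in[-\pi,\pi]^d$, supported on at most $2k$ coordinates outside $J$, with

$$|L(x+v)-L(y)|\le4\pi\eta.$$

Define $F(\theta)=L(\theta+v)-L(\theta)$ on the whole torus. Integrating along the segment and using translation invariance gives

$$\mathbb E|F(\theta)|\le\sum_j|v_j|I_j\le2\pi k\tau=\frac{\varepsilon}{16}\Big(\frac{\varepsilon}{32\pi k}\Big)^{4k}.\tag{5}$$

The function $F/2$ is a $(2k,\eta)$-compressible loss. Apply Theorem 2(i) to it with accuracy $\varepsilon/4$; the proof of that theorem does not need the sparsity to be at most $d$. We obtain

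$$\Pr_\theta\big[|F(\theta)-F(x)|\le8\pi\eta+\varepsilon/2\big]\ge(\varepsilon/32\pi k)^{4k}.$$

If $|F(x)|>8\pi\eta+\varepsilon$, then $|F(\theta)|>\varepsilon/2$ on this event, contradicting Eq. 5. Therefore

$$|L(x)-L(y)|\le|F(x)|+4\pi\eta\le12\pi\eta+\varepsilon.\qquad\square$$

### A.4 Proof of Proposition 1

Use $D$ address blocks of $r$ qubits each, and one further qubit for each $a\in\{0,1\}^D$. Prepare every qubit as $R_y(\theta_j)|0\rangle$ with its own parameter, and measure in the computational basis. If each block is constant, the blocks spell an address $a$, and the output is the $Z$ outcome of qubit $a$. Otherwise the output is zero. Thus

$$f(\theta)=\sum_a\cos\theta_a\prod_{i=1}^Dp_i(a_i),$$

where $p_i(0)=\prod\cos^2(\theta_j/2)$ and $p_i(1)=\prod\sin^2(\theta_j/2)$, with products over block $i$.

The AM–GM inequality gives $p_i(0)^{1/r}+p_i(1)^{1/r}\le1$. Hence $t_i:=\min_bp_i(b)^{1/r}\le1/2$, and

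$$p_i(0)+p_i(1)\le t_i^2+(1-t_i)^2\le1-t_i,\qquad\min_bp_i(b)\le2^{1-r}t_i.$$

Let $S(\theta)$ contain the $rD$ address parameters and the parameter of a most likely address. Every other address takes the less likely value in some block. The remaining derivatives therefore have total magnitude at most

$$2^{1-r}\sum_it_i\prod_{l\ne i}(1-t_l)\le2^{1-r},$$

because the sum is the probability of exactly one success in independent trials.

Finally, the address parameters can be set so that $f=\cos\theta_a$ for any chosen $a$. An approximation with error below $1$ must therefore depend on each $\theta_a$. □

## B Proofs of the bias and cost results

### B.1 Proof of Lemma 1

Fix $u\in[0,c]$ and put

$$g_j^\pm=\partial_j\psi(\theta+u\Delta^{\setminus j}\pm ue_j),\qquad q_j=\partial_j^2\psi(\theta+u\Delta^{\setminus j}).$$

Averaging the $j$th term over $\Delta_j$ first gives

$$\frac{d}{du}\mathbb E\,\psi(\theta+u\Delta)=\sum_j\mathbb E\,\frac{g_j^+-g_j^-}{2}.$$

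Since $\psi$ has degree one, $g_j^+-g_j^-=2q_j\sin u$. Therefore

$$|g_j^+-g_j^-|\le\min\{|g_j^+|+|g_j^-|,\,2u|q_j|\}\le\sum_\pm\min\{|g_j^\pm|,\,2u|q_j|\}.$$

Restoring the average over $\Delta_j$ evaluates all first derivatives at one common point, where compressibility applies:

$$\Big|\frac{d}{du}\mathbb E\,\psi(\theta+u\Delta)\Big|\le\mathbb E\sum_j\min\big\{|\partial_j\psi(\theta+u\Delta)|,\,2u|q_j|\big\}\le H+2Ku\,\mathbb E\max_j|q_j|.$$

Integrate over $u$. For a circuit landscape, Eq. 1 gives $|q_j|\le1$, which proves the last statement. □

### B.2 Proof of Lemma 2

Write $\|\cdot\|_{L^m}$ for the $m$th moment norm of a random variable. We use the Maurey–Pisier inequality (Pisier, 1986): for a smooth Lipschitz function $\Phi$, a standard Gaussian vector $G$ and $m\ge2$,

$$\|\Phi(G)-\mathbb E\Phi(G)\|_{L^m}\le\tfrac\pi2\sqrt m\,\big\|\,\|\nabla\Phi(G)\|_2\,\big\|_{L^m}.\tag{6}$$

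Define $\sigma$ by $e^{-\sigma^2/2}=\cos c$. Since $c\le1$, we have $\sigma\le\sqrt2\,c$. Comparing Fourier multipliers shows that $T_c\psi(\theta)=\mathbb E\,\psi(\theta+\sigma G)$ for every degree-one $\psi$.

**Random differences.** Take independent standard Gaussian vectors $G_1,\dots,G_r$ and set

$$\psi_0=f,\qquad\psi_i(\theta)=\psi_{i-1}(\theta+\sigma G_i)-\psi_{i-1}(\theta),\qquad b_i=\sup_\theta\|\psi_i(\theta)\|_{L^m}.$$

Then $b_0\le1$ and $\mathbb E\psi_r=(T_c-I)^rf$. It suffices to prove $b_r\le\varepsilon/2$.

Every realization of $\psi_i$ is a signed sum of at most $2^r$ translates of $f$. It therefore has degree one and is $(K,H)$-compressible, with $K=2^rk$ and $H=2^r\eta$.

Let $p_1,\dots,p_d$ be random points independent of $G_1,\dots,G_{i-1}$, and let $a\in\{1,2\}$. Eq. 1 gives $\|\partial_j^a\psi_{i-1}(p_j)\|_{L^m}\le b_{i-1}$. Bounding a maximum of $m$th powers by their sum yields

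$$\Big\|\max_j|\partial_j^a\psi_{i-1}(p_j)|\Big\|_{L^m}\le d^{1/m}b_{i-1}\le e\,b_{i-1}.\tag{7}$$

**One step.** Split

$$\psi_i(\theta)=\big[\psi_{i-1}(\theta+\sigma G_i)-T_c\psi_{i-1}(\theta)\big]+\big[T_c\psi_{i-1}(\theta)-\psi_{i-1}(\theta)\big].$$

For the first bracket, apply Eq. 6 conditionally on $G_1,\dots,G_{i-1}$. Compressibility gives $\|\nabla\psi_{i-1}\|_2\le\sqrt K\,\|\nabla\psi_{i-1}\|_\infty+H$ at every point. By Eq. 7, the bracket has $L^m$ norm at most

$$\tfrac\pi2\sqrt{2m}\,c\,\big(e\sqrt K\,b_{i-1}+H\big).$$

By Lemma 1, Minkowski's inequality and Eq. 7, the second bracket has $L^m$ norm at most $Hc+eKc^2b_{i-1}$.

Eq. 3 ensures that $c\sqrt{mK}\le1$. Adding the two bounds and substituting Eq. 3 gives

$$b_i\le9c\sqrt{mK}\,b_{i-1}+4\sqrt m\,Hc\le2^{-r}b_{i-1}+\varepsilon/8.$$

Hence $b_r\le2^{-r^2}+\varepsilon/4\le\varepsilon/2$. □

### B.3 Proof of the upper bound in Theorem 4

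Since $f$ has degree one,

$$\mathbb E[\Delta_jf(\theta+u\Delta)]=\sin u\;\mathbb E\,\partial_jf(\theta+u\Delta^{\setminus j})=\tan u\;T_u\partial_jf(\theta).$$

Also $T_{c_i}=T_c^i$ on degree-one functions. The binomial theorem therefore gives

$$\mathbb EZ=\nabla f(\theta)-\nabla(I-T_c)^rf(\theta).$$

By Lemma 2 and Eq. 1, every coordinate of the last term has magnitude at most $\varepsilon/2$. Moreover, $|Z_j|\le2^r\cot c\le2^r/c$. Hoeffding's inequality and a union bound show that $\|\widehat g-\mathbb EZ\|_\infty\le\varepsilon/2$ with probability at least $1-\delta$.

Algorithm 1 uses

$$O\big(r\,32^r\,m\,(k+\eta^2/\varepsilon^2)\,\varepsilon^{-2}\ln(2d/\delta)\big)\tag{8}$$

shots, and PSR uses $O(d\,\varepsilon^{-2}\ln(2d/\delta))$. Take the smaller of the two with $\delta=1/3$. □

### B.4 Proof of Corollary 1

For (i), let $p$ be the probability bound of Eq. 2 at accuracy $\varepsilon/3$. For (ii), let $p$ be the bound of Theorem 2(i) at accuracy $\varepsilon/3$, with $y$ a global minimizer.

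Draw $n=\lceil3/p\rceil$ uniform points. One of them lies in the corresponding near-optimal set with probability at least $1-e^{-3}$. Using $O(\varepsilon^{-2}\log n)$ shots per point, estimate all $n$ values within $\varepsilon/3$ with probability at least $0.9$. Return the point with the lowest estimate.

For (iii), draw $n=O(\tau^{-2}\log(2d))$ uniform points. At each, run Algorithm 1 with accuracy $\tau/8$ and failure probability $1/(10n)$. By Hoeffding's inequality, the averages of $|\widehat g_j|$ are all within $\tau/4$ of $I_j$ with probability at least $2/3$.

Keep the coordinates whose average exceeds $3\tau/4$. They include $J$. Each has $I_j>\tau/2$, so there are at most $2(k+\eta)/\tau$ of them. Eq. 8 gives the stated cost. □

## C Proofs of the lower bounds

All circuits below apply one rotation $R_y(\theta_j)$ to each of $d$ qubits. Unless stated otherwise, the input is $|0\rangle^{\otimes d}$, so that $\langle Z_j\rangle=\cos\theta_j$ and $\langle X_j\rangle=\sin\theta_j$.

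We may take all shots to be $\pm1$-valued. Indeed, any $O$ with $\|O\|\le1$ can be replaced by $O\otimes Z+\sqrt{I-O^2}\otimes X$, with an ancilla in $|0\rangle$.

**Lemma 3 (Testing).** *Let $f_0,\dots,f_s$ take values in $[-5/8,5/8]$ and have $\pm1$-valued shots. Suppose that $\sum_{j=1}^s(f_j-f_0)^2\le V$ everywhere, and that $\|\nabla f_j(\theta_0)-\nabla f_0(\theta_0)\|_\infty>2\varepsilon$ for each $j\ge1$. Then estimating the gradient at $\theta_0$ within $\varepsilon$ needs at least $s/(9V)$ shots.*

*Proof.* Let $P_j$ be the law of an $N$-shot transcript under $f_j$. The divergence between signs with means $\mu,\mu'\in[-5/8,5/8]$ is at most $(\mu-\mu')^2/(1-\mu'^2)\le2(\mu-\mu')^2$. The chain rule gives $\sum_j\mathrm{KL}(P_0\|P_j)\le2NV$.

A correct estimator forces total variation at least $1/3$ between $P_0$ and each $P_j$. By Pinsker's inequality, each divergence is then at least $2/9$. □

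### C.1 Proof of the lower bound in Theorem 4

Let $s=\min\{d,\max\{k,\lfloor\eta^2/9\varepsilon^2\rfloor\}\}$, so that $s\ge M/19$. Measure $Z^{\otimes s}$ on the first $s$ qubits. The maximally mixed input gives $f_0=0$. The input $2^{-d}\big(I-3\varepsilon X_j\prod_{l\le s,\,l\ne j}Z_l\big)$ gives

$$f_j=3\varepsilon h_j,\qquad h_j=\sin\theta_j\prod_{l\le s,\ l\ne j}\cos\theta_l.$$

Consider independent bits with success probabilities $\sin^2\theta_l$. The numbers $h_j^2$ are probabilities of distinct outcomes. For fixed $j$, so are the numbers $(\partial_lh_j)^2$. Hence $\sum_jh_j^2\le1$ and $\|\nabla h_j\|_2\le1$.

If $s\le k$, then $f_j$ depends on at most $k$ parameters. Otherwise $\|\nabla f_j\|_1\le3\varepsilon\sqrt s\le\eta$. In both cases $f_j$ is $(k,\eta)$-compressible.

Since $\nabla f_j(0)=3\varepsilon e_j$, Lemma 3 with $V=9\varepsilon^2$ gives $N_\star\ge s/(81\varepsilon^2)$. □

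### C.2 Proof of Proposition 2

Name the parameters $\alpha,\beta,\theta_1,\dots,\theta_{d-2}$. Put $\lambda=1-\rho$ and $t_l=\lambda\sin^2(\theta_l/2)$. Define

$$f_0=\tfrac14(\cos\alpha+\cos\beta),\qquad f_j=f_0+\tfrac18\sin\alpha\,\sin\beta\,\sin\theta_j\,\phi_j,\qquad\phi_j=\prod_{l\ne j}(1-t_l).$$

The function $f_j$ is the landscape of the observable

$$\tfrac14(Z_\alpha+Z_\beta)+\tfrac18X_\alpha X_\beta X_j\prod_{l\ne j}\big(I-\lambda|1\rangle\langle1|_l\big),$$

which has norm at most $5/8$.

We have $\sin^2\theta_l\le4t_l/\lambda$, and $\sum_lt_l\prod_{i\ne l}(1-t_i)\le1$ over any index set. These two facts give

$$\|\nabla\phi_j\|_2^2\le\lambda,\qquad\sum_j(f_j-f_0)^2\le\frac1{16\lambda}.$$

**Sparsity.** Let $R^2=\sin^2\alpha+\sin^2\beta$. In the coordinates $(\alpha,\beta)$, the gradient of $f_0$ has norm $R/4$, and that of $f_j-f_0$ has norm at most $R/8$. These two coordinates therefore carry energy at least $R^2/64$.

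The coordinates other than $\alpha,\beta,\theta_j$ carry energy at most $\lambda R^2/64$. Hence every $f_j$ has $(3,\rho)$-sparse gradients everywhere, and so does $f_0$.

**Part (i).** At $\alpha=\beta=\pi/2$ and $\theta=0$, the gradients of $f_j$ and $f_0$ differ by $1/8$ in the coordinate $\theta_j$. Lemma 3 gives $N\ge16\lambda(d-2)/9$.

**Part (ii).** Suppose that a function ignores at least $1/\lambda$ of the parameters $\theta_l$ with $l\ne j$. Start from $\alpha=\beta=\theta_j=\pi/2$, with all other parameters zero, and change those ignored parameters to $\pi$. This lowers $f_j$ by at least $(1-e^{-1})/8>2/30$. The function therefore cannot be within $1/30$ of $f_j$ at both points. □

### C.3 Proof of Proposition 3

Consider a family $f_a=-b\,p_a$ with $0<b\le1$, $0\le p_a\le1$ and $\max p_a=1$. Suppose that $\mathbb E_ap_a(\theta)\le q$ for uniform $a$ and every $\theta$.

Couple a run on $f_a$ to a run that receives fair signs. The queries of the latter are independent of $a$, so the two runs separate within $N$ shots with probability at most $Nq/2$. The output of the fair run satisfies $p_a\ge1/2$ with probability at most $2q$. Achieving error $b/2$ therefore requires $(N/2+2)q\ge2/3$.

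Let $x\in\{0,1\}^d$ be the computational-basis outcome of the circuit.

For (i), take $b=1$ and $p_a=\Pr[(x_1,\dots,x_s)=a]$ for $a\in\{0,1\}^s$. Then $q=2^{-s}$.

For (ii), let $A(x,a)$ be the fraction of positions at which $x$ agrees with $a\in\{0,1\}^d$. Take

$$b=\eta/2,\qquad p_a=\mathbb E_x\max\{0,\,4A(x,a)-3\}.$$

Hoeffding's inequality allows $q=e^{-d/8}$. Changing one bit changes the quantity inside the expectation by at most $4/d$. Each bit probability has derivative at most $1/2$ in magnitude. Hence $|\partial_jp_a|\le2/d$, and $\|\nabla f_a\|_1\le\eta$ everywhere. □
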